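# Incoherence at the Optimum Suffices: Distributed Optimization with Global Convergence and No Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed empirical risk minimization when a machine may send only $O(d)$ numbers per round, where $d$ is the number of features. For least squares, Wang, Roosta-Khorasani, Xu, and Mahoney showed that a logarithmic number of rounds is enough once a machine holds about $\mu d$ random samples, where $\mu$ is the coherence of the data. For other losses their guarantee is local and depends on the condition number. We prove a global guarantee for smooth convex losses, with any convex regularizer or constraint, in which no condition number appears. The only assumption on the data is a coherence bound at the minimizer. For logistic regression, a local sample of size $\tilde O((\mu d)^{1+c})$, for any fixed $c>0$, gives any inverse polynomial precision in a constant number of rounds. A local sample of size $\tilde O((\mu d)^{1+o(1)})$ gives precision $\varepsilon$ in $(\mu d)^{o(1)}+O(\log\frac1\varepsilon)$ rounds. Neither bound depends on the regularization parameter, the norm of the solution, or the Hessian at any other point.

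## 1 Introduction

When a training set is stored on many machines, the time to fit a model is often governed by how many times the machines must synchronize. First-order methods send short messages, but their number of rounds grows polynomially with the condition number. Newton's method needs fewer rounds, but it aggregates $d\times d$ matrices.

The GIANT method [1] avoids both costs for ridge regression. If the data are incoherent, a random local sample approximates the Hessian spectrally, and each exchange of vectors reduces the error by a fixed factor however ill-conditioned the problem is.

The experiments in [1] concern logistic regression, where the theory is much weaker. It assumes incoherence at every iterate, applies only near the solution, and has a contraction factor proportional to the square root of the condition number. A warm start does not obviously help. Standard estimates keep the Hessian stable only when the objective gap is of order $1/(\mu d)$, while a model fitted to $s$ samples typically has a gap of order $d/s$. This route therefore asks for $s\gtrsim\mu d^2$.

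We show that the favorable behavior on quadratics extends globally, at nearly the original sample size $\mu d$. We call our method NEST, for Nested Ekeland STeps.

Section 1.1 discusses earlier work and Section 1.2 lists the contributions. Section 2 defines the problem, Section 3 gives the algorithm, and Section 4 states the guarantees. All proofs are in the appendices.

### 1.1 Related Work

DANE [2] introduced the gradient-corrected local objective on which we build. DiSCO [3], SPAG [4], and later methods [5, 6, 7] exploit the similarity of local and global Hessians. Distributed variance reduction [8] needs few rounds once $s$ exceeds the condition number $\kappa$. For logistic regression, these global bounds grow polynomially with $\kappa$ unless $s$ grows with $\kappa$ too.

A second line of work uses the quasi-self-concordance of the logistic loss [9]. Path following [10] and ball acceleration [11] depend only logarithmically on the regularization parameter. However, the number of linear systems they solve is polynomial in a radius such as $R=\|w^\star\|_2\max_j\|x_j\|_2$. Iterative refinement with sparsification [12] gives high precision under growth conditions on the divergences of the loss. The logistic loss does not satisfy those conditions uniformly.

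**Table 1.** Guarantees for $\ell_2$-regularized logistic regression. Here $\kappa=\max_j\|x_j\|_2^2/\gamma$, and $\tilde O$ hides logarithms, including $\log\frac1\varepsilon$. Our coherence always satisfies $\mu d\le\kappa$.

| Method | Rounds | Condition |
|---|---|---|
| Accelerated gradient | $\tilde O(\sqrt\kappa)$ | none |
| Accelerated variance reduction [8] | $\tilde O(1+\sqrt{\kappa/s})$ | random local samples |
| Path following [10] | $\tilde O(1+R)$ linear systems | none |
| Ball acceleration [11] | $\tilde O(1+R^{2/3})$ linear systems | none |
| GIANT [1] | local rate, with a factor $\sqrt\kappa$ | incoherence at each iterate |
| This work | $O_c\big(1+\frac{\log(1/\varepsilon)}{\log(\mu d)}\big)$ | $s\ge\tilde\Omega((\mu d)^{1+c})$ |
| This work | $(\mu d)^{o(1)}+O(\log\frac1\varepsilon)$ | $s\ge\tilde\Omega((\mu d)^{1+o(1)})$ |

Several of our tools are known. The coherence we use appears in the statistical analysis of logistic regression [9, 13]. The covering argument combines the perceptron cover of Zhang [14] with an iteration over scales in the spirit of [12, 15]. The self-bounding inequality for nonnegative smooth functions is used as in [16], and the descent order is the one from Ekeland's variational principle [17]. Recursive regularization has been used to find small gradients in Euclidean stochastic optimization [18].

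### 1.2 Contributions

- We prove global convergence for smooth convex losses from a coherence bound at the minimizer alone (Theorem 1). We need neither global strong convexity nor a Lipschitz Hessian.
- For logistic regression, we obtain a linear rate free of the condition number after an initial stage whose length depends only on $\mu d$ and the oversampling (Corollary 2). The method also covers multinomial logistic regression (Corollary 3).
- The results allow convex constraints and nonsmooth regularizers, two extensions left open in [1]. Only one machine needs a random sample.

## 2 Problem Formulation

We minimize

$$
F(w)=f(w)+r(w),\qquad f(w)=\frac1n\sum_{j=1}^n f_j(w),\qquad f_j(w)=\ell_j(x_j^Tw). \tag{1}
$$

Here $r=\frac\gamma2\|\cdot\|_2^2+r_0$, where $\gamma\ge0$ and $r_0$ is a closed proper convex function whose domain has nonempty interior. We assume that $F$ has a minimizer $w^\star$, and write $F^\star=F(w^\star)$.

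Each $\ell_j$ is convex and satisfies

$$
|\ell_j'(t)-\ell_j'(t')|\le\min\{|t-t'|,L\} \tag{2}
$$

for some $L\in(0,\infty]$. Every loss with a Lipschitz derivative can be scaled to satisfy (2). For least squares $L=\infty$, and for logistic regression $L=1$. Let $\psi$ be the Huber function

$$
\psi(t)=\int_0^{|t|}\min\{\tau,L\}\,d\tau .
$$

One machine, the *driver*, knows $r$ and holds a uniformly random subset of $s$ of the samples. The other samples are divided among the workers arbitrarily. In one *round*, the driver broadcasts a point $z$ and receives $f(z)$ and $\nabla f(z)$ through a Reduce operation. The driver starts with a point $w_0$ and a bound $\Delta_0\ge F(w_0)-F^\star$.

## 3 Algorithm Description

The inputs are the precision $\varepsilon\in(0,\Delta_0)$, a contraction factor $q\ge2$, and a number $M\ge16$ that bounds $\mu d$ (see Definition 1). Set

$$
\beta=2M+\frac{M^3\Delta_0}{L^2},\quad
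J=\max\{2,\lceil\log_q(18\beta)\rceil\},\quad
K=1+\lceil\log_{4/3}J\rceil,\quad
P=\Big\lceil\log_q\frac{M\Delta_0}{\varepsilon}\Big\rceil. \tag{3}
$$

### 3.1 Local Models

The driver turns its subset into $s$ independent uniform draws from $[n]$ as follows. If $k$ distinct indices have been drawn so far, it repeats a uniformly chosen one with probability $k/n$. Otherwise it takes a random unused member of its subset. It splits the draws into batches of size $b$, and uses each batch once.

For a center $z$, the *tangent gaps* are

$$
\phi_{z,j}(w)=f_j(w)-f_j(z)-\langle\nabla f_j(z),w-z\rangle\ \ge 0 .
$$

Let $\phi_z$ be their average over all samples, and $\hat\phi_z$ their average over a new batch. After one round the driver knows the model

$$
\hat F_z(w)=f(z)+\langle\nabla f(z),w-z\rangle+\hat\phi_z(w)+r(w)=F(w)+\hat\phi_z(w)-\phi_z(w).
$$

### 3.2 Localization

The driver uses a sublevel set of its model to define a norm.

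**Localize$(z,\Delta)$.** Let $F^+=\hat F_z+\frac1{200q}\hat\phi_z$, with both terms formed from the same batch. Let $u$ minimize $F^+$, and put

$$
\mathcal K=\Big\{w:F^+(w)\le F^+(u)+\frac{\Delta}{8q}\Big\}.
$$

Return $u$ and the norm $\|\cdot\|$ whose ball of radius $\Delta/q$ is $\mathcal K-\mathcal K$.

We will show that this reduces the objective gap from $\Delta$ to $\Delta/q$, provided that $\phi_z(w^\star)=O(\Delta)$. That proviso is the main difficulty. A logistic sample with margin $0$ at $z$ and a large margin $t$ at $w^\star$ contributes about $\log 2$ to the objective gap, but about $t/2$ to $\phi_z(w^\star)$. A point with a small objective value can therefore be a poor center.

### 3.3 Nested Descent

A good center is a point with a subgradient of constant dual norm. A model centered at a point of slope $\lambda^{4/3}$ turns out to be accurate enough to search for a point of slope $\lambda$. Each search step may land on a steep point, so the larger slope bound must be restored before the next step. This gives a recursion of depth $K$.

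Let $\lambda_0=1$ and $\lambda_{k+1}=q\lambda_k^{4/3}$. The following routines use the current norm and the current level $\Delta$.

**Step$(z,\lambda,\rho)$.** Let $z'$ minimize $\hat F_z(w)+\lambda\|w-z\|$ subject to $\|w-z\|\le\rho$. Return $z'$ if $F(z')+\lambda\|z'-z\|\le F(z)$. Otherwise return $z$.

**Polish$(z,\lambda)$.** Return a minimizer of

$$
\langle\nabla f(z),w-z\rangle+r(w)+2\lambda\|w-z\|+\frac\beta\Delta\|w-z\|^2 .
$$

**Descend$(k,z)$.**

1. If $k<K$, then for $i=1,\dots,J$:
   - set $z\leftarrow\text{Descend}(k+1,z)$;
   - set $z\leftarrow\text{Step}\big(z,\ (1+\tfrac iJ)\lambda_k,\ J\Delta q^{1-i}/\lambda_k\big)$.
2. Return Polish$(z,\lambda_k)$.

**NEST.** Start with $z=w_0$ and $\Delta=M\Delta_0$, and repeat:

1. Set $(u,\|\cdot\|)\leftarrow\text{Localize}(z,\Delta)$, and then $\Delta\leftarrow\Delta/q$.
2. If $\Delta\le\varepsilon$, output $u$ and stop.
3. Set $z\leftarrow\text{Descend}(0,u)$.

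### 3.4 Time and Communication Complexities

Localize and Polish take one round each, and Step takes two. Descend$(0,\cdot)$ calls each of Step and Polish at most $2J^K$ times. NEST calls Localize $P$ times. It therefore uses at most

$$
T=7J^KP=J^{O(\log J)}\,P
$$

rounds and at most $T$ batches. We take $b=\lfloor s/T\rfloor$.

In each round a worker makes one pass over its data. The driver solves convex programs described by at most two batches and by $r$. The norm is never transmitted. We assume that these local programs are solved exactly.

## 4 Theoretical Analysis

**Definition 1 (Coherence at the optimum).** Let $t_j=x_j^Tw^\star$, and define

$$
\omega_j=\inf_{t\ne0}\frac{\ell_j(t_j+t)-\ell_j(t_j)-\ell_j'(t_j)t}{\psi(t)},\qquad
H=\frac1n\sum_{j=1}^n\omega_jx_jx_j^T+\gamma I .
$$

The coherence is $\mu=\frac1d\max_jx_j^TH^{-1}x_j$, with $\mu=\infty$ if $H$ is singular.

**Remark 1.** For least squares $\omega_j=1$, and with $\gamma=0$ this is exactly the row coherence used in [1]. For logistic regression $\frac12\ell_j''(t_j)\le\omega_j\le\ell_j''(t_j)$, so $H$ is within a factor of two of the Hessian at $w^\star$. For Huber regression with threshold one, $L=2$, and every sample with absolute residual at most $\frac12$ has $\omega_j\ge\frac14$.

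For nonquadratic losses our assumption is not comparable with that of [1]. We impose it at a single point, but we do not discount the leverage of $x_j$ by the curvature of its own loss.

### 4.1 General Smooth Loss

**Theorem 1.** There is an absolute constant $C$ such that the following holds. Let $M\ge\max\{16,\mu d\}$ and $\delta\in(0,\frac12)$. If

$$
s\ \ge\ C\,T\,q^7J^5\,M\log^2\frac n\delta, \tag{4}
$$

then with probability at least $1-\delta$, NEST outputs a point $u$ with $F(u)-F^\star\le\varepsilon$ within $T$ rounds.

**Remark 2.** The probability is over the driver's sample only; the features and labels are arbitrary fixed data. If $\Delta_0/L^2\le M^{O(1)}$ and $q$ is any fixed positive power of $M$, then $J$ and $K$ are constants and $T=O(P)$.

### 4.2 Logistic Loss

For logistic regression, the recursion is needed only until the gap reaches $1/(2M)$.

**Corollary 2.** Let $\ell_j(t)=\log(1+e^{-y_jt})$ with $y_j\in\{-1,1\}$, and let $r$ be minimized at $0$. Start from $w_0=0$ with $\Delta_0=\log2$. Replace step 3 of NEST by $z\leftarrow u$ whenever $\Delta\le1/(2M)$. Then Theorem 1 holds with $T=6J^{K+1}+P$. In particular:

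**(a)** For every fixed $c>0$, a sample of size $O_c\big(M^{1+c}\log\frac2\varepsilon\log^2\frac n\delta\big)$ suffices for

$$
T=O_c\Big(1+\frac{\log(1/\varepsilon)}{\log M}\Big).
$$

**(b)** A sample of size $M\,e^{O((\log\log M)^2)}\log\frac2\varepsilon\log^2\frac n\delta$ suffices for

$$
T=e^{O((\log\log M)^2)}+O\Big(\log\frac1\varepsilon\Big).
$$

**Corollary 3.** Consider multinomial logistic regression with $m$ classes, where $w=(w_1,\dots,w_m)$ and

$$
f_j(w)=\log\sum_{c}e^{x_j^Tw_c}-x_j^Tw_{y_j}.
$$

Let $a_{jcc'}$ represent the linear form $w\mapsto x_j^T(w_c-w_{c'})$. Suppose that $H^\star=\nabla^2f(w^\star)+\gamma I$ is positive definite and

$$
M\ge\max\Big\{16,\ 8\max_{j,c,c'}a_{jcc'}^T(H^\star)^{-1}a_{jcc'}\Big\}.
$$

Then Theorem 1 holds with $L=1$ and with $\log^2\frac{nm}\delta$ in (4).

## 5 Conclusions and Future Work

Coherence at the minimizer controls the global round complexity of distributed learning with smooth convex losses. The local sample size is close to that required for least squares, and the messages remain single vectors.

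The result is theoretical. We have not optimized the constants or tested the method, and its local problems are more expensive than linear systems. We also do not know whether the factor $e^{O((\log\log M)^2)}$ in Corollary 2(b) can be reduced to a power of $\log M$.

## A Proof of the Main Results

### A.1 Notation

We prove Theorem 1 in a more general setting. Let $f_1,\dots,f_n$ be any differentiable convex functions. Let $a_1,\dots,a_p$ be vectors with weights $\pi_i\ge0$, and put

$$
|v|_\infty=\max_i|a_i^Tv|,\qquad
N(v)=\sum_i\pi_i\psi(a_i^Tv)+\frac\gamma2\|v\|_2^2,\qquad
H=\sum_i\pi_ia_ia_i^T+\gamma I .
$$

We write $\|v\|_H^2=v^THv$.

**Assumption 1.** The matrix $H$ is positive definite, $\max_i a_i^TH^{-1}a_i\le M$, and for all $j$, $z$, and $v$,

$$
\phi_{z,j}(z+v)\le\psi(|v|_\infty),\qquad F(w^\star+v)-F^\star\ge N(v). \tag{5}
$$

Problem (1) satisfies this with $a_j=x_j$ and $\pi_j=\omega_j/n$. The first inequality follows by integrating (2). The second follows from Definition 1 and the optimality condition $-\nabla f(w^\star)-\gamma w^\star\in\partial r_0(w^\star)$.

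The functions $\psi$ and $N$ are even and convex, and $\psi(t)/t^2$ is nonincreasing for $t>0$. Hence, for $c\ge0$,

$$
N(cv)\le\max\{c,c^2\}N(v),\qquad N(v+v')\le2N(v)+2N(v'). \tag{6}
$$

The same bounds hold for $\psi$. Using also $\psi(t)\le t^2/2$, we obtain

$$
\|v\|_H^2\le\frac{t^2}{\psi(t)}N(v)\qquad\text{whenever } t>0\text{ and }|v|_\infty\le t. \tag{7}
$$

Since $|v|_\infty^2\le M\|v\|_H^2$, taking $t=|v|_\infty$ gives

$$
\psi(|v|_\infty)\le M\,N(v). \tag{8}
$$

### A.2 Analysis of Uniform Sampling

The next two lemmas are proved in Appendix B. Neither has an explicit dependence on the dimension.

**Lemma 4.** For $\Delta,t>0$, the set $\{v:N(v)\le\Delta\}$ can be partitioned into at most

$$
\exp\big(64M\Delta\log(2p+1)/\psi(t)\big)
$$

cells of $|\cdot|_\infty$-diameter at most $t$.

**Lemma 5.** Fix $z$, $\Delta>0$, and $\alpha,\delta'\in(0,1)$. With probability at least $1-\delta'$ over a batch of size $b$,

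$$
|\hat\phi_z(w)-\phi_z(w)|\le\alpha\,\phi_z(w)+\frac{\iota\,\Delta}{\alpha^3}\qquad\text{for all }w\text{ with }N(w-z)\le\Delta. \tag{9}
$$

Here $\iota=C_0M\big(\log(2p+1)\log(2b)+\log\frac2{\delta'}\big)/b$, and $C_0$ is an absolute constant.

From now on we assume

$$
\iota\le10^{-11}J^{-5}q^{-7}. \tag{10}
$$

The analysis applies (9) once to each batch, with parameters determined before that batch is drawn. We call a batch *good* if this instance of (9) holds.

### A.3 Analysis of Localization

A point $u$ and a norm $\|\cdot\|$ form a *localization at level $\Delta$* if

$$
F(u)-F^\star\le\Delta,\qquad \|u-w^\star\|\le\Delta,\qquad N(v)\le\Delta\ \text{ whenever }\|v\|\le\Delta .
$$

The next lemma is proved in Appendix C.

**Lemma 6.** Suppose that $F(z)-F^\star\le\Delta$ and $\phi_z(w^\star)\le6\Delta$. If its batch is good, Localize$(z,\Delta)$ returns a localization at level $\Delta/q$.

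### A.4 Analysis of Nested Descent

Let $\|\cdot\|_*$ be the dual of the current norm. Write $z'\preceq_\lambda z$ if

$$
F(z')+\lambda\|z'-z\|\le F(z).
$$

This relation is transitive, and it remains true when $\lambda$ is decreased. The next lemma is proved in Appendix D.

**Lemma 7.** Suppose that the current norm comes from a localization at level $\Delta\le M\Delta_0$, and that $F(z)-F^\star\le\Delta$. If all its batches are good, Descend$(k,z)$ returns a point $z'\preceq_{\lambda_k}z$ with a subgradient $g\in\partial F(z')$ satisfying $\|g\|_*\le3\lambda_k$.

### A.5 Completing the Proofs

**Proof of Theorem 1.** Take $\delta'=\delta/T$. Since $b,T\le s\le n$ and $p=n$, condition (4) implies (10) for a large enough $C$. For general $p$, replace $\log^2\frac n\delta$ by $\log^2\frac{np}\delta$.

The values and gradients of $f$ do not depend on the partition. Each center and each norm is therefore a function of earlier batches only. By Lemma 5 and a union bound, all batches are good with probability at least $1-\delta$. Assume this event.

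Initially, (5) and (8) give

$$
\phi_{w_0}(w^\star)\le M\,N(w_0-w^\star)\le M\Delta_0 .
$$

So Lemma 6 applies to the first call of Localize.

Now suppose that $(u,\|\cdot\|)$ is a localization at level $\Delta$, and let $z=\text{Descend}(0,u)$. Lemma 7 gives $z\preceq_1u$. Hence $F(z)-F^\star\le\Delta$ and $\|z-u\|\le\Delta$, and so $\|z-w^\star\|\le2\Delta$. The lemma also gives $g\in\partial F(z)$ with $\|g\|_*\le3$. Since $g-\nabla f(z)\in\partial r(z)$,

$$
\phi_z(w^\star)\le F^\star-F(z)-\langle g,w^\star-z\rangle\le6\Delta .
$$

Lemma 6 therefore applies again. After $P$ calls, the level is $M\Delta_0q^{-P}\le\varepsilon$. ∎

**Proof of Corollary 2.** The logistic loss satisfies $|\ell_j'''|\le\ell_j''$, so

$$
e^{-|t|}\ell_j''(t_j)\le\ell_j''(t_j+t)\le e^{|t|}\ell_j''(t_j).
$$

Integrating the lower bound and using $1-e^{-|t|}\ge\frac12\min\{|t|,1\}$ gives $\omega_j\ge\frac12\ell_j''(t_j)$.

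Suppose that $\Delta\le1/(2M)$, and put $v=u-w^\star$. By (5) and (8), $|v|_\infty\le1$. Therefore

$$
\phi_u(w^\star)=\frac1n\sum_j(x_j^Tv)^2\int_0^1\tau\,\ell_j''(t_j+\tau x_j^Tv)\,d\tau
\le\frac1n\sum_j\ell_j''(t_j)(x_j^Tv)^2\le4N(v)\le4\Delta .
$$

Thus Lemma 6 applies directly with $z=u$.

Descend is called only at levels $M\Delta_0q^{-i}>1/(2M)$ with $i\ge1$. There are at most $J$ such levels, because $q^J\ge18\beta\ge2M^2$. Each call uses at most $6J^K$ rounds, which gives the stated $T$.

For (a), take $q=\max\{2,M^{c/7}\}$, so that $J=O_c(1)$. For (b), take $q=2$, so that $J=O(\log M)$. ∎

**Proof of Corollary 3.** We check Assumption 1 for the vectors $a_{jcc'}$. Draw a class $c$ from the model's class probabilities for sample $j$ at $z$, and let $Y=x_j^Tv_c-\mathbb E\,x_j^Tv_c$. Then $\phi_{z,j}(z+v)=\log\mathbb Ee^Y$.

Let $t=|v|_\infty>0$. The values of $Y/t$ lie in an interval of length one. The function $\tau\mapsto\log\mathbb Ee^{\tau Y/t}$ vanishes to first order at zero, and its first and second derivatives are at most one. Its value at $t$ is therefore at most $\psi(t)$. This is the first inequality in (5).

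For the second, put $\sigma=\mathbb E\psi(Y)$. We claim that $\log\mathbb Ee^Y\ge\sigma/4$.

- If $\sigma\le4$, use $e^y-1-y\ge\psi(y)/2$ to get $\log\mathbb Ee^Y\ge\log(1+\sigma/2)\ge\sigma/4$.
- If $\sigma>4$, use $\mathbb EY_+=\frac12\mathbb E|Y|\ge\sigma/2$ to get $\mathbb Ee^Y\ge e^{\sigma/2}-1\ge e^{\sigma/4}$.

For an independent copy $Y'$, (6) gives $\mathbb E\psi(Y-Y')\le4\sigma$. Take $z=w^\star$, with class probabilities $\theta_{jc}$. Then (5) holds with weights $\theta_{jc}\theta_{jc'}/(16n)$, and these weights give $H=\frac18\nabla^2f(w^\star)+\gamma I\succeq H^\star/8$. ∎

## B Proofs of Lemmas 4 and 5 (Uniform Sampling)

**Proof of Lemma 4.** Let $\mathcal N(t)$ be the smallest number of cells. Any two points of the set satisfy $N(v-v')\le4\Delta$ by (6). By (8), $\mathcal N(t)=1$ for all large $t$.

Consider a cell of diameter at most $2t$, and fix a point $v_0$ in it. By (7), every $v$ in the cell satisfies

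$$
\|v-v_0\|_H^2\le\frac{4t^2}{\psi(2t)}\cdot4\Delta\le\frac{8t^2\Delta}{\psi(t)} .
$$

Start from $v'=v_0$. While some $i$ has $|a_i^T(v-v')|>t/2$, add $\pm\frac t{2M}H^{-1}a_i$ to $v'$, with the sign of $a_i^T(v-v')$. Each update decreases $\|v-v'\|_H^2$ by at least $t^2/(4M)$. There are thus at most $32M\Delta/\psi(t)$ updates, each chosen from $2p$ possibilities.

Points that lead to the same final $v'$ form a set of diameter at most $t$. Hence

$$
\log\mathcal N(t)\le\log\mathcal N(2t)+32M\Delta\log(2p+1)/\psi(t).
$$

Sum this over the scales $t,2t,4t,\dots$ and use $\psi(2t)\ge2\psi(t)$. ∎

**Proof of Lemma 5.** Drop the subscript $z$, and put $a=\alpha/36$ and $B=M\Delta$. By (5) and (8), $0\le\phi_j(w)\le B$ on the region $V=\{w:N(w-z)\le\Delta\}$.

*Nearby points have comparable gaps.* The function $\phi_j$ differs from $f_j$ by an affine function. So (5) and (6) give

$$
0\le\phi_j(w-v/a)\le\phi_j(w)-\tfrac1a\langle\nabla\phi_j(w),v\rangle+\tfrac1{a^2}\psi(|v|_\infty).
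$$

Use this to bound $\langle\nabla\phi_j(w),v\rangle$, and apply (5) once more:

$$
\phi_j(w+v)\le(1+a)\phi_j(w)+\tfrac2a\psi(|v|_\infty). \tag{11}
$$

*Each threshold involves few sets of samples.* For $\tau\in[B/b,B]$, partition $V$ into cells within which $\psi(|w-w'|_\infty)\le a^2\tau/2$. Use one partition for all $\tau$ in each dyadic interval. By Lemma 4, the number of cells can be taken to satisfy

$$
\log\mathcal N_\tau\le\frac{256B\log(2p+1)}{a^2\tau}.
$$

Choose a representative of each cell. For $w$ with representative $w'$, let

$$
A_\tau(w)=\{j:\phi_j(w')>(1-2a)\tau\}.
$$

Applying (11) in both directions gives

$$
\{j:\phi_j(w)>\tau\}\ \subseteq\ A_\tau(w)\ \subseteq\ \{j:\phi_j(w)>(1-4a)\tau\}.
$$

Define $\chi_j(w)=\int_{B/b}^B\mathbf 1[j\in A_\tau(w)]\,d\tau$. The inclusions show that $\phi_j-B/b\le\chi_j\le\phi_j/(1-4a)$. In particular,

$$
|\chi_j-\phi_j|\le8a\phi_j+B/b,\qquad\chi_j\le2\phi_j. \tag{12}
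$$

*Concentration.* Let $\nu(A)$ and $\hat\nu(A)$ be the fractions of the data and of the batch that lie in $A$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$
|\hat\nu(A)-\nu(A)|\le\sqrt{\frac{2\nu(A)x}b}+\frac x{3b}\le a\,\nu(A)+\frac x{ab}.
$$

Let $Z_\tau$ be the maximum of $(|\hat\nu(A)-\nu(A)|-a\nu(A))_+$ over the at most $\mathcal N_\tau$ sets $A_\tau(w)$. By a union bound, the variable $E_\tau=(abZ_\tau-\log(2\mathcal N_\tau))_+$ satisfies $\Pr(E_\tau>x)\le e^{-x}$. Hence $\mathbb Ee^{E_\tau/2}\le2$.

By Jensen's and Markov's inequalities, the average of $E_\tau$ over $\tau\in[B/b,B]$ is at most $2\log(2/\delta')$ with probability at least $1-\delta'$. On that event,

$$
Z:=\int_{B/b}^BZ_\tau\,d\tau\le\frac B{ab}\Big(\frac{256\log(2p+1)\log b}{a^2}+\log2+2\log\frac2{\delta'}\Big).
$$

For every $w\in V$, the batch average and the full average of $\chi_j(w)$ differ by at most $2a\phi(w)+Z$. Together with (12), this gives

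$$
|\hat\phi-\phi|\le8a(\hat\phi+\phi)+2a\phi+\frac{2B}b+Z
\le8a|\hat\phi-\phi|+18a\phi+\frac{2B}b+Z .
$$

Since $8a\le\frac12$, we conclude that $|\hat\phi-\phi|\le\alpha\phi+4B/b+2Z$, which implies (9). ∎

## C Proof of Lemma 6 (Localization)

Put $\alpha=1/(400q)$, $h=\Delta/(8q)$, and $V=\{w:N(w-z)\le3\Delta\}$. By (5), $N(w^\star-z)\le\Delta$, so $w^\star\in V$. Apply (9) on $V$. By (10), its additive error is $e=3\iota\Delta/\alpha^3\le h/8$.

We have $F^+=F+(1+2\alpha)\hat\phi_z-\phi_z$ and $(1+2\alpha)(1-\alpha)\ge1$. Therefore

$$
F^+\ge F-\frac h4\ \text{ on }V,\qquad
F^+(w^\star)\le F^\star+4\alpha\cdot6\Delta+2e\le F^\star+\frac{3h}4. \tag{13}
$$

Consider the closed convex set $\mathcal C=\{w:F^+(w)\le F^\star+7h/4\}$, which contains $w^\star$. For $w\in\mathcal C\cap V$, (13) gives $F(w)-F^\star\le2h$. By (5) and (6),

$$
N(w-z)\le2N(w-w^\star)+2N(w^\star-z)\le4h+2\Delta<3\Delta .
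$$

A segment in $\mathcal C$ that starts at $w^\star$ thus never reaches the boundary of $V$. Hence $\mathcal C\subseteq V$, and $\mathcal C$ is compact because $N$ is coercive.

It follows that $F^+$ attains its minimum, and that

$$
F^\star-h/4\le F^+(u)\le F^\star+3h/4 .
$$

Together with (13), this yields

$$
w^\star\in\mathcal K\subseteq\mathcal C\subseteq\{w:F(w)\le F^\star+2h\}.
$$

The set $\mathcal K$ has nonempty interior, because the domain of $r$ does and $h>0$. So $\mathcal K-\mathcal K$ is the ball of a norm.

Finally, $F(u)-F^\star\le2h\le\Delta/q$ and $u-w^\star\in\mathcal K-\mathcal K$. For $w,w'\in\mathcal K$,

$$
N(w-w')\le2N(w-w^\star)+2N(w'-w^\star)\le8h=\Delta/q .
$$

These are the three properties of a localization at level $\Delta/q$. ∎

## D Proof of Lemma 7 (Nested Descent)

Define the *defect*

$$
D_\lambda(z)=F(z)-\min_w\{F(w)+\lambda\|w-z\|\}.
$$

It is at most $F(z)-F^\star$. By the triangle inequality,

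$$
D_\lambda(z')\le F(z')+\lambda\|z'-z\|-\min_w\{F(w)+\lambda\|w-z\|\}. \tag{14}
$$

In particular, $z'\preceq_\lambda z$ implies $D_\lambda(z')\le D_\lambda(z)$.

**Polish turns a small defect into a small subgradient.** For every $t$ we have $t^2\le2\psi(t)+\psi(t)^2/L^2$. If $\|v\|\le\Delta$, then $N(v)\le\Delta$, and (8) gives

$$
|v|_\infty^2\le2M\Delta+M^2\Delta^2/L^2\le\beta\Delta .
$$

By homogeneity and (5), $\phi_z(z+v)\le\frac\beta{2\Delta}\|v\|^2$ for all $z$ and $v$. Since $f$ is convex, $\nabla f$ is then $(\beta/\Delta)$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$.

Suppose that

$$
D_{2\lambda}(z)\le\frac{\lambda^2\Delta}{18\beta}. \tag{15}
$$

Let $z'=\text{Polish}(z,\lambda)$ and $\eta=\|z'-z\|$. Comparing the objective of Polish at $z'$ and at $z$ gives

$$
F(z')+2\lambda\eta+\frac\beta{2\Delta}\eta^2\le F(z).
$$

Thus $z'\preceq_\lambda z$, and (15) implies $\beta\eta/\Delta\le\lambda/3$.

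By optimality, some $\xi\in\partial r(z')$ satisfies $\|\nabla f(z)+\xi\|_*\le2\lambda+2\beta\eta/\Delta$. The subgradient $g=\nabla f(z')+\xi$ then satisfies

$$
\|g\|_*\le2\lambda+3\beta\eta/\Delta\le3\lambda .
$$

**The recursion.** We use downward induction on $k$.

For $k=K$, we have $\lambda_K\ge q^{(4/3)^{K-1}}\ge q^J\ge18\beta$. The defect is at most $\Delta$, so (15) holds with $\lambda=\lambda_K$, and the lemma follows.

Let $k<K$, and put $\Lambda_i=(1+i/J)\lambda_k$. We claim that after iteration $i$ of the loop,

$$
D_{\Lambda_i}(z)\le\Delta q^{-i}. \tag{16}
$$

This holds for $i=0$. Assume it holds for $i-1$.

Since $\lambda_{k+1}\ge2\lambda_k\ge\Lambda_{i-1}$, the induction hypothesis shows that the recursive call does not increase $D_{\Lambda_{i-1}}$. It also leaves a point $z$ with a subgradient $g$ satisfying $\|g\|_*\le G:=3q\lambda_k^{4/3}$. Because $g-\nabla f(z)\in\partial r(z)$, every $w$ satisfies

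$$
F(w)\ge F(z)-G\|w-z\|+\phi_z(w),\qquad
\hat F_z(w)\ge F(z)-G\|w-z\|+\hat\phi_z(w). \tag{17}
$$

Let $\rho=J\Delta q^{1-i}/\lambda_k$ be the radius passed to Step. Since $\rho\le J\Delta$, (6) shows that $N(w-z)\le J\rho$ whenever $\|w-z\|\le\rho$. Apply (9) on the region $N(w-z)\le J\rho$, with

$$
\alpha=\frac1{18Jq^2\lambda_k^{1/3}}\qquad\text{and additive error}\qquad e=\frac{\iota J\rho}{\alpha^3}.
$$

Let $w^\circ$ minimize $F(w)+\Lambda_i\|w-z\|$. Then

$$
F(w^\circ)+\Lambda_i\|w^\circ-z\|\le F(z)\le F(w^\circ)+\Lambda_{i-1}\|w^\circ-z\|+\Delta q^{1-i}.
$$

Hence $\|w^\circ-z\|\le\rho$. By (17), $\phi_z(w^\circ)\le G\rho$, and so

$$
\hat F_z(w^\circ)\le F(w^\circ)+\alpha G\rho+e .
$$

Let $z'$ be the minimizer computed by Step. It satisfies $\hat F_z(z')\le\hat F_z(z)=F(z)$, so (17) gives $\hat\phi_z(z')\le G\rho$. By (9), $\phi_z(z')\le2(G\rho+e)$, and therefore

$$
F(z')\le\hat F_z(z')+2\alpha G\rho+2e .
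$$

Since $w^\circ$ is feasible for Step, the last two displays give

$$
F(z')+\Lambda_i\|z'-z\|\le F(w^\circ)+\Lambda_i\|w^\circ-z\|+3\alpha G\rho+3e. \tag{18}
$$

By the choice of $\alpha$ and by (10),

$$
3\alpha G\rho=\frac{\lambda_k\rho}{2Jq},\qquad
3e=3\cdot18^3\,\iota J^4q^6\lambda_k\rho\le\frac{\lambda_k\rho}{2Jq}.
$$

The total error in (18) is thus at most $\lambda_k\rho/(Jq)=\Delta q^{-i}$. If Step rejects $z'$, then (18) also holds with $z$ in place of $z'$. In either case (14) gives (16).

After $J$ iterations, $D_{2\lambda_k}(z)\le\Delta q^{-J}\le\Delta/(18\beta)$. Since $\lambda_k\ge1$, condition (15) holds, and Polish supplies the required subgradient. Every move along the way is a descent in the order $\preceq_{\lambda_k}$, so transitivity completes the proof. ∎
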